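# A Short Proof of the Sampling Bounds for Low-CP-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the completion of a generic $d$-way $n\times\dots\times n$ tensor of canonical polyadic (CP) rank $r$. Ashraphijuo and Wang stated a counting criterion for finite completability and deduced from it that $\mathcal O(n^2\max\{r,\log(nrd)\})$ random samples give finite, and even unique, completability. We show that the criterion is false in both directions. We then prove the two sampling theorems over their whole range of parameters, with smaller constants. The proof replaces the criterion by a sufficient connectivity condition. It consists of one Jacobian computation, one union bound and one comparison of coefficients.

**Index Terms.** Low-rank tensor completion, CP decomposition, finite completability, unique completability, algebraic independence.

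## I. Introduction

A tensor of low CP rank has far fewer parameters than entries, so a small part of it may determine the rest. Before asking for an algorithm, one can ask which sampling patterns leave finitely many completions, and which leave only one. Pimentel-Alarcón, Boston and Nowak [2] studied these questions for generic matrices, and Ashraphijuo and Wang [1] studied them for CP rank. We number the results of [1] as in its arXiv version.

Later work uses rigidity theory. Cruickshank, Mohammadi, Nixon and Tanigawa [3] formulate tensor completion as a rigidity problem for hypergraphs. Hamaguchi and Tanigawa [4] show that, for fixed $r$ and $d$, $(1+o(1))\,n\log n$ random entries give uniqueness with probability tending to one. This is far fewer samples than in [1] or in the present paper. However, their theorem does not cover the range of [1], where $r$ or $d$ may be proportional to $n$ and the failure probability is explicit. Their proof combines identifiability theorems for secant varieties, a threshold argument from random graph rigidity and an auxiliary polymatroid. The proof below needs none of these tools, and it uses no lemma of [1] or [2].

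This paper treats three problems.

**Problem (i):** Decide whether the counting criterion of [1, Theorem 1] characterizes finite completability.

It does not, so that theorem cannot be proved as stated. We give a counterexample to each direction. The first also refutes the deterministic uniqueness statement [1, Theorem 4]. The proofs of the sampling bounds in [1] rely on these two statements.

**Problem (ii):** Find valid deterministic conditions for finite and unique completability.

We show that $r$ suitably placed connected blocks of the sampling pattern give finiteness, and that one more gives uniqueness. These conditions are sufficient. We do not claim that they are necessary.

**Problem (iii):** Prove the sampling bounds [1, Theorems 3 and 5] at full strength.

Our main result, Theorem 4, contains both. It gives uniqueness with probability at least $1-\epsilon$ from $\max\{r,\,6\log(n^2/\epsilon)+1\}$ samples in each of the $n^2$ columns of an unfolding.

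Several ideas are borrowed. The plan of using $r$ blocks for finiteness and one extra block for uniqueness comes from [2, Corollary 1]. Bounding the rank of a Jacobian by sharing the entries among the rank-one terms is a standard method for secant varieties [5], [6], and it is related to the packing condition of [3, Theorem 6.6]. The reduction of rank-one completion to linear systems over $\mathbb R$ and $\mathbb F_2$ appears in [7], [8]. The simplification here comes from splitting the pattern along its last *two* coordinates. The Jacobian can then be treated by two substitutions, and uniqueness follows from a $2\times2$ minor.

Section II fixes notation and gives the counterexamples. Sections III and IV treat finite completability, and Section V treats unique completability. Section VI compares the bounds numerically, and Section VII concludes.

## II. Background

### A. Preliminaries and Notations

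Let $d\ge3$ and $n_1,\dots,n_d\ge2$. Write $[n]=\{1,\dots,n\}$ and $Y=[n_1]\times\dots\times[n_{d-2}]$. We index entries by $(y,j,k)\in Y\times[n_{d-1}]\times[n_d]$. Logarithms are natural.

A function on $Y$ is *additive* if it has the form $\sum_i g_i(y_i)$, and a *product function* if it has the form $\prod_i g_i(y_i)$. A real tensor of CP rank at most $r$ can be written as

$$
\mathcal U(y,j,k)=\sum_{u=1}^r a_u(y)\,b_{ju}\,c_{ku},\qquad a_u(y)=\prod_{i=1}^{d-2}a_{ui}(y_i). \tag{1}
$$

We call $\mathcal U$ *generic* if the entries of its factor vectors are algebraically independent over $\mathbb Q$. Almost every choice of factor vectors has this property.

A decomposition is *normalized* if $a_{ui}(1)=b_{1u}=1$ for all $u$ and $i$. The other entries of its factor vectors are then its *parameters*. By moving scalars into the last factor, we take the decomposition of a generic $\mathcal U$ to be normalized. Its parameters remain algebraically independent.

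Let $\Omega$ be the set of observed positions. The *column* $(j,k)$ consists of the entries whose last two coordinates are $j$ and $k$. Its observed part is

$$
\Omega_{jk}=\{y\in Y:(y,j,k)\in\Omega\}.
$$

These are the columns of the unfolding used in [1, Theorems 3 and 5]. A *completion* is any real tensor of CP rank at most $r$, generic or not, that agrees with $\mathcal U$ on $\Omega$. Allowing rank below $r$ only strengthens our finiteness and uniqueness statements.

We use two textbook facts.

* **Fact 1** (Jacobian criterion). If the Jacobian matrix of a family of polynomials over $\mathbb Q$ has rank $N$ over the field of rational functions, then $N$ of the polynomials are algebraically independent.
* **Fact 2** (transcendence degree). If a subfield $E$ of $\mathbb Q(w_1,\dots,w_N)$ contains $N$ algebraically independent numbers, then $w_1,\dots,w_N$ are algebraically independent over $\mathbb Q$ and algebraic over $E$. Also, numbers that are algebraically independent over a field remain so over any algebraic extension of it.

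### B. The Counting Criterion and Two Counterexamples

We first restate the criterion of [1]. Suppose that every slice $x_d=k$ has at least $r$ observed entries, and designate $r$ of them. Each further observed entry of the slice, together with the designated ones, forms a *constraint*. For a nonempty set $S$ of constraints, let $m_i(S)$ be the number of values that $x_i$ takes on the entries of $S$. Put

$$
f(S)=r\Big(\sum_{i<d}m_i(S)-\min\big\{\max_{i<d}m_i(S),\,r\big\}-(d-2)\Big),\qquad t=r\sum_{i<d}n_i-r^2-r(d-2).
$$

Theorem 1 of [1] asserts that almost every $\mathcal U$ is finitely completable if and only if there are $t$ constraints all of whose nonempty subsets satisfy $f(S)\ge|S|$.

Theorem 4 of [1] asserts uniqueness if, in addition, there are two further sets of constraints for each $i<d$, with all the sets disjoint. These must have sizes $n_i-1$ and $n_i-r$, and their nonempty subsets must satisfy $m_i(S)-1\ge|S|$ and $m_i(S)-r\ge|S|$, respectively.

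**Example 1** (the criterion is not sufficient). Take any $r\ge1$ and $d\ge3$. Let $n_1=\dots=n_{d-1}=r+1$ and $n_d=t+(d-1)(r+1)$. Observe exactly the entries with $x_1=\dots=x_{d-1}$.

Each slice gives one constraint. Every nonempty $S$ has $m_i(S)=r+1$ for all $i<d$, so $f(S)=t$. Split the constraints into one set of size $t$, $d-1$ sets of size $r$ and $d-1$ singletons. The hypotheses of both theorems then hold.

Now multiply the slice $x_1=1$ by $\lambda\ne0$ and the slice $x_2=1$ by $1/\lambda$. This preserves the rank and every observed entry, but it multiplies the nonzero entry $\mathcal U(1,2,1,\dots,1)$ by $\lambda$. Hence every generic $\mathcal U$ has infinitely many completions of rank $r$. ∎

**Example 2** (the criterion is not necessary). Let $r=2$ and let $\mathcal U\in\mathbb R^{3\times3\times4}$ be generic. Observe the two cubes

$$
\{1,2\}\times\{1,2\}\times\{1,2\}\quad\text{and}\quad\{1,3\}\times\{1,3\}\times\{3,4\}.
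$$

By Kruskal's theorem [9], a sum of two three-way rank-one tensors whose factors are linearly independent in every mode has no other two-term decomposition. So on each cube, the two terms of a completion agree with those of $\mathcal U$ in some order. A term $\mathbf a\otimes\mathbf b\otimes\mathbf c$ with $a_1=b_1=1$ is determined by its nonzero restrictions to the two cubes. Hence there are at most two completions.

On the other hand, $t=6$. Any six constraints include a set $S$ of three from the same cube, and this set has $f(S)=2(2+2-2-1)=2<3$. ∎

Two steps of [1] are at fault. Its Fact 2 concerns polynomials with generic coefficients, which the polynomials (1) do not have. Its Lemma 3 prescribes an $r\times r$ submatrix of a factor matrix, although a generic low-rank CP decomposition with $d\ge3$ can only be rescaled and reordered.

## III. Deterministic Conditions for Finite Completability

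### A. Columns and Connected Blocks

**Assumption 1:** Every column has at least $r$ observed entries.

The first lemma shows that, under this assumption, the functions $a_1,\dots,a_r$ and the samples determine every column.

**Lemma 1.** *Let $a_1,\dots,a_r$ be normalized product functions with algebraically independent parameters. For any distinct $y^1,\dots,y^r\in Y$, the matrix $[a_u(y^v)]$ is invertible.*

*Proof.* The $r!$ terms of its determinant are, up to sign, distinct monomials in the parameters. ∎

**Definition 1.** A *block* is a nonempty set of columns of the form $J\times K$. It is *connected* if every additive function $g:Y\to\mathbb F_2$ that is constant on each $\Omega_{jk}$, $(j,k)\in J\times K$, is constant on $Y$.

For $d=3$, this says that the sets $\Omega_{jk}$ form a connected hypergraph on $[n_1]$.

**Lemma 2.** *Let $h$ be a real additive function or a nowhere-zero real product function. If $h$ is constant on each set $\Omega_{jk}$ of a connected block, then $h$ is constant.*

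*Proof.* Up to a constant, an additive function is $\sum_i g_i(y_i)$ with all $g_i(1)=0$. It is constant exactly when all the other values $g_i(x)$ vanish. Constancy on each $\Omega_{jk}$ is a homogeneous linear system in these values, with integer coefficients. By Definition 1, the system has full column rank modulo 2. Some maximal minor is therefore odd, so the system has full column rank over $\mathbb R$.

For a product function, apply this to $\log|h|$, and apply Definition 1 to the sign of $h$. ∎

### B. Algebraic Independence

**Condition (i):** There are a set $J\subseteq[n_{d-1}]\setminus\{1\}$ and disjoint sets $K_1,\dots,K_r\subseteq[n_d]$ such that each block $J\times K_u$ is connected.

Put $K=K_1\cup\dots\cup K_r$ and $B=Y\times(\{1\}\cup J)\times K$. Let $\theta$ list the parameters that occur in the box $B$. These are the parameters of the $a_u$, the $b_{ju}$ with $j\in J$, and the $c_{ku}$ with $k\in K$. Let $N$ be their number.

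**Lemma 3.** *Under Assumption 1 and Condition (i), the observed entries in $B$, viewed as polynomials in $\theta$, have a Jacobian matrix of rank $N$.*

*Proof.* Substituting values for variables cannot increase the rank of a polynomial matrix. For $k\in K_u$, substitute $c_{ku}=1$ and $c_{kv}=0$ for $v\ne u$.

Write a kernel vector as $(\dot a,\dot b,\dot c)$, with the convention $\dot a_{ui}(1)=\dot b_{1u}=0$, and put $g_u(y)=\sum_i\dot a_{ui}(y_i)/a_{ui}(y_i)$. Differentiating (1) at an observed position with $k\in K_u$ gives

$$
a_u(y)\big(g_u(y)\,b_{ju}+\dot b_{ju}\big)+\sum_{v=1}^r a_v(y)\,b_{jv}\,\dot c_{kv}=0. \tag{2}
$$

For a given $u$, these equations involve only the unknowns $\dot a_{ui}$, $\dot b_{ju}$, and $\dot c_{kv}$ with $k\in K_u$. These $r$ groups partition the unknowns, so the matrix is now block diagonal. It suffices to show that each diagonal block has full column rank, and we may use a different further substitution for each.

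Fix $u$. Give the parameters of $a_1,\dots,a_r$ algebraically independent real values. For $j\in J$, substitute $b_{ju}=1$ and $b_{jv}=0$ for $v\neq u$. Then (2) becomes

$$
g_u(y)+\dot b_{ju}+\dot c_{ku}=0\qquad(j\in J,\ k\in K_u,\ y\in\Omega_{jk}). \tag{3}
$$

By Lemma 2, $g_u$ is constant, so $\dot a_{ui}=0$ for all $i$. For $j=1$, equation (2) now reads $\sum_v a_v(y)\dot c_{kv}=0$ on $\Omega_{1k}$. Assumption 1 and Lemma 1 give $\dot c_{kv}=0$ for all $k\in K_u$ and all $v$. Finally, (3) gives $\dot b_{ju}=0$. ∎

The next lemma controls all completions, including those that might be degenerate.

**Lemma 4.** *Let $\mathcal U$ be generic, and suppose that Assumption 1 and Condition (i) hold. Then any decomposition $\sum_{u=1}^r a'_u(y)b'_{ju}c'_{ku}$ of a completion can be normalized. Its parameters $\theta'$ that occur in $B$ are algebraically independent over $\mathbb Q$ and algebraic over $\mathbb Q(\theta)$.*

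*Proof.* Let $E\subseteq\mathbb Q(\theta)$ be the field generated by the observed values in $B$. By Lemma 3, Fact 1 and genericity, $E$ contains $N$ algebraically independent numbers.

Consider the first $d-1$ factor vectors of each term of the completion, restricted to the indices that occur in $B$. By moving scalars into the last factor, arrange that each of them is zero or has first nonzero entry $1$. Their first entries then lie in $\{0,1\}$. Hence the remaining $N$ factor entries $\theta'$ that occur in $B$ satisfy $E\subseteq\mathbb Q(\theta')$.

By Fact 2, $\theta'$ is algebraically independent over $\mathbb Q$ and algebraic over $E$. In particular, no member of $\theta'$ equals $0$ or $1$. Each restricted vector has at least two entries, so its first entry must be $1$. ∎

**Theorem 1.** *Under Assumption 1 and Condition (i), every generic $\mathcal U$ has finitely many completions.*

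*Proof.* The tuples $\theta'$ arising from normalized decompositions of completions form a semialgebraic set. By Lemma 4 this set is countable. It is therefore finite, since a semialgebraic set has finitely many connected components. Each $\theta'$ determines $a'_1,\dots,a'_r$, and these determine the completion by Lemma 1 and Assumption 1. ∎

## IV. Probabilistic Conditions for Finite Completability

In this section $n_1=\dots=n_d=n$. We say that $\Omega$ has *at least $l$ random samples per column* if every $|\Omega_{jk}|\ge l$ and, given their sizes, the sets $\Omega_{jk}$ are independent and uniformly distributed. This is the sampling model of [1, Section IV]. We assume that $0<\epsilon<1$ and

$$
n\ge\max\{18,\ 6r,\ r(d-2)\},\qquad l\ge\max\Big\{r,\ 6\log\frac{n^2}{\epsilon}+1\Big\}. \tag{4}
$$

Fix disjoint sets $J,J_0\subseteq[n]\setminus\{1\}$ of size $\lfloor(n-1)/2\rfloor$, and disjoint sets $K_0,\dots,K_r\subseteq[n]$ of size $\lfloor n/(2r)\rfloor$. The block $J_0\times K_0$ will be used in Section V.

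**Lemma 5.** *Suppose that (4) holds and $\Omega$ has at least $l$ random samples per column. With probability at least $1-\epsilon$, the blocks $J\times K_1,\dots,J\times K_r$ and $J_0\times K_0$ are all connected.*

*Proof.* Since $n\ge18$ and $n/(2r)\ge3$, the number $M$ of columns in each block satisfies

$$
M\ge\frac{4n}{9}\cdot\frac34\cdot\frac{n}{2r}\ge\frac{n(d-2)}{6}.
$$

Up to a constant, a nonconstant additive function $g:Y\to\mathbb F_2$ has the form $\sum_i\mathbf 1_{S_i}(y_i)$, where $s=\max_i|S_i|$ satisfies $1\le s\le n/2$. For a given $s$, there are at most $(n+1)^{s(d-2)}$ choices of the sets $S_i$.

Choose $i$ with $|S_i|=s$. On every line of $Y$ in direction $i$, the function $g$ takes one value $s$ times and the other $n-s$ times. So each level set of $g$ occupies at most a fraction $1-s/n$ of $Y$.

Draw the points of $\Omega_{jk}$ one at a time, without replacement. If the points drawn so far lie in one level set, the next one does too with probability at most $1-s/n$. Thus $g$ is constant on $\Omega_{jk}$ with probability at most $e^{-s(l-1)/n}$.

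By independence and a union bound, a given block fails to be connected with probability at most

$$
\sum_{s\ge1}(n+1)^{s(d-2)}e^{-sM(l-1)/n}
\le\sum_{s\ge1}\Big((n+1)e^{-(l-1)/6}\Big)^{s(d-2)}
\le\sum_{s\ge1}\Big(\frac{2\epsilon}{n}\Big)^{s}\le\frac{4\epsilon}{n}.
$$

The number of blocks is $r+1\le n/6+1\le n/4$, which finishes the proof. ∎

**Theorem 2.** *Suppose that (4) holds and $\Omega$ has at least $l$ random samples per column. With probability at least $1-\epsilon$, every generic $\mathcal U$ has finitely many completions.*

*Proof.* Assumption 1 holds because $l\ge r$. Apply Lemma 5 and Theorem 1. ∎

## V. Deterministic and Probabilistic Conditions for Unique Completability

For the deterministic statement, the sizes $n_i$ are again arbitrary. We add a block whose $b$ and $c$ parameters do not occur in $B$.

**Condition (ii):** There is a connected block $J_0\times K_0$ with $|J_0|,|K_0|\ge2$, such that $J_0$ is disjoint from $\{1\}\cup J$ and $K_0$ is disjoint from $K$.

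**Theorem 3.** *Under Assumption 1 and Conditions (i) and (ii), every generic $\mathcal U$ has exactly one completion.*

*Proof.* Take a completion, normalized as in Lemma 4, and put $z_{jku}=b'_{ju}c'_{ku}$. In every column,

$$
\sum_{u=1}^r a'_u(y)\,z_{jku}=\sum_{v=1}^r a_v(y)\,b_{jv}c_{kv}\qquad(y\in\Omega_{jk}). \tag{5}
$$

By Lemma 4, the field $F=\mathbb Q(\theta,\theta')$ is algebraic over $\mathbb Q(\theta)$. By Fact 2, the numbers $b_{jv}$ and $c_{kv}$ with $j\in J_0$ and $k\in K_0$ are algebraically independent over $F$. We may therefore compare coefficients in polynomial identities among them.

Lemma 1 applies both to the $a_u$ and to the $a'_u$. Solving $r$ of the equations (5) gives an invertible matrix $L_{jk}$ over $F$ such that

$$
z_{jku}=\sum_{v=1}^r L_{jk}(u,v)\,b_{jv}c_{kv}. \tag{6}
$$

Fix $u$, distinct $j,j'\in J_0$ and distinct $k,k'\in K_0$. The definition of $z$ gives

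$$
z_{jku}\,z_{j'k'u}=z_{jk'u}\,z_{j'ku}. \tag{7}
$$

Substitute (6) into (7). For $v\ne w$, the monomial $b_{jv}c_{kv}b_{j'w}c_{k'w}$ does not occur on the right. Its coefficient on the left must vanish, so

$$
L_{jk}(u,v)\,L_{j'k'}(u,w)=0\qquad(v\ne w).
$$

The $u$-th rows of $L_{jk}$ and $L_{j'k'}$ are nonzero. Hence each has exactly one nonzero entry, and in the same position. The same argument applies to $L_{jk'}$ and $L_{j'k}$. Both sides of (7) are now nonzero monomials, so all four positions agree.

Any two columns of $J_0\times K_0$ lie in such a rectangle. The position therefore depends only on $u$, and we call it $\pi(u)$. Since $L_{jk}$ is invertible, $\pi$ is a permutation. After reordering the terms of the completion, $L_{jk}$ is diagonal for all $(j,k)\in J_0\times K_0$.

For these columns, substitute (6) into (5) and compare the coefficients of $b_{ju}c_{ku}$. This gives

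$$
a'_u(y)\,L_{jk}(u,u)=a_u(y)\qquad(y\in\Omega_{jk}).
$$

So the nowhere-zero product function $a_u/a'_u$ is constant on each set $\Omega_{jk}$ of a connected block. It is constant by Lemma 2, and it equals $1$ by normalization. Thus $a'_u=a_u$ for all $u$.

Finally, in an arbitrary column, (5), Assumption 1 and Lemma 1 give $z_{jku}=b_{ju}c_{ku}$. The completion is therefore $\mathcal U$. ∎

We can now state the main result.

**Theorem 4.** *Let $d\ge3$, $0<\epsilon<1$ and $n_1=\dots=n_d=n\ge\max\{18,6r,r(d-2)\}$. Suppose that $\Omega$ has at least $l$ random samples per column, where*

$$
l\ge l_0:=\max\Big\{r,\ 6\log\frac{n^2}{\epsilon}+1\Big\}.
$$

*Then, with probability at least $1-\epsilon$, every generic tensor $\mathcal U$ of CP rank $r$ has exactly one completion.*

*Proof.* Assumption 1 holds because $l\ge r$. By Lemma 5, Conditions (i) and (ii) hold with probability at least $1-\epsilon$. Apply Theorem 3. ∎

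**Remark 1.** Theorem 3 of [1] assumes $d>2$, $n>\max\{200,r(d-2)\}$, $r\le n/6$ and

$$
l>\max\Big\{27\log\frac n\epsilon+9\log\frac{2r(d-2)}{\epsilon}+18,\ 6r\Big\}, \tag{8}
$$

and concludes finiteness. Theorem 5 of [1] assumes more and concludes uniqueness. These hypotheses imply (4), so Theorem 4 contains both statements.

**Remark 2.** Let $n$ be as in Theorem 4, and suppose that entries are observed independently with probability $p$. Put $R=n^{d-2}$. Given their sizes, the sets $\Omega_{jk}$ are independent and uniform, so Theorem 4 applies whenever all the sizes are at least $l_0$.

If $p\ge l_0/R+R^{-1/4}$, Hoeffding's inequality shows that a given column has fewer than $l_0$ samples with probability at most $e^{-2\sqrt R}$. Uniqueness then holds with probability at least $(1-\epsilon)(1-e^{-2\sqrt R})^{n^2}$. This contains [1, Lemmas 15 and 17].

If instead $p\ge2l_0/R$, Chernoff's inequality bounds the same probability by $e^{-l_0/4}\le\epsilon/n^2$. Uniqueness then holds with probability at least $1-2\epsilon$.

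## VI. Numerical Comparisons

We use the setting of [1], namely $d=7$, $n=10^3$ and $\epsilon=10^{-3}$. The table lists the number of samples per column that each bound requires.

| CP rank $r$ | Bound (8), finiteness | Theorem 4, uniqueness |
|---|---|---|
| 1 | 474 | 126 |
| 50 | 510 | 126 |
| 150 | 901 | 150 |

## VII. Conclusions

The counting criterion of [1] is neither necessary nor sufficient for finite completability, but the sampling bounds that were deduced from it are true. When every column has $r$ samples, $r$ connected blocks leave finitely many completions, and a $2\times2$ minor on one further block removes all but one. Random sampling supplies these blocks throughout the range of parameters in [1]. We do not obtain a combinatorial condition that is both necessary and sufficient.
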